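\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{tikz}
\usepackage{hyperref}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\MC}{MC}
\DeclareMathOperator{\SDP}{SDP}
\DeclareMathOperator{\Diag}{Diag}
\title[From 3-SAT to Max-Cut SDP Exactness]{A Short Proof that Recognizing Max-Cut SDP Exactness is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A graph is exact if the standard semidefinite programming (SDP) bound on its maximum cut is attained by a cut. Answering a question of Delorme and Poljak, Bhardwaj proved that exactness is NP-complete to recognize among connected simple unweighted graphs. That proof relies on Schaefer's Dichotomy Theorem and Kun's deterministic Sparse Incomparability Theorem.

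We obtain the same result by a single elementary reduction from 3-SAT, using neither theorem. The graph consists of one $K_6$ per clause, all through a common vertex, together with an edge between any two complementary literals. Its additive integrality gap is the least number of clauses that an assignment can falsify.
\end{abstract}
\maketitle

\section{Introduction}
The Maximum Cut (Max-Cut) problem asks how much edge weight can run between the two sides of a vertex partition. Let $G=(V,E)$ have nonnegative integer edge weights $w_{ab}$, all equal to $1$ in the unweighted case. For a family $v=(v_a)_{a\in V}$ of unit vectors in a Euclidean space, put
\[
f(v)=\frac12\sum_{ab\in E}w_{ab}\bigl(1-\langle v_a,v_b\rangle\bigr).
\]
In dimension one such a family is a sign vector, and $f$ is the weight of the cut it defines. The maximum cut value and its Goemans--Williamson relaxation~\cite{GW} are
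\[
\MC(G)=\max_{z\in\{-1,1\}^V}f(z),\qquad \SDP(G)=\max_{v}f(v).
\]
The second maximum allows any dimension. It is a semidefinite program in the Gram matrix of $v$. We call $G$ \emph{exact} when the two values agree, and consider the problem of deciding whether a given graph is exact.

\subsection{Previous work}
Delorme and Poljak~\cite{DP1} introduced an eigenvalue bound that coincides with $\SDP(G)$; see~\cite{PR}. They showed that its tightness is NP-complete to decide for weighted graphs, and asked about unweighted ones~\cite{DP2}. Laurent and Poljak~\cite{LP} proved a related hardness result for objectives given by a single square.

Bhardwaj~\cite[Theorem~1]{B} settled the question by a reduction from monotone Not-All-Equal (NAE) 4-SAT. There, each variable is one vertex, and each clause is a $K_6$ formed by its four variables and two auxiliary vertices. Two clauses with two variables in common would produce a double edge, so the formula has to be \emph{linear}: distinct clauses may share only one variable. Hardness for such formulas is derived from Schaefer's dichotomy~\cite{S} and Kun's expander-based construction of instances of large girth~\cite{Kun}. A separate gluing argument then makes the graph connected. Linear versions of NAE-SAT have also been treated by dedicated reductions~\cite{PSSW}. Later work on the relaxation concerns the optimal faces of exact instances~\cite{BCN} and the ranks of optimal solutions~\cite{BN}.

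\subsection{Contributions}
We give a short proof of Bhardwaj's theorem.

\begin{theorem}\label{thm:main}
It is NP-complete to decide whether a connected simple unweighted graph is exact. In particular, recognizing exactness is strongly NP-complete for nonnegative integer edge weights.
\end{theorem}

We keep the $K_6$ clause gadget of~\cite{B}, with its sum-of-squares analysis and its auxiliary vectors, but change the way the gadgets are linked. Every occurrence of a literal gets its own vertex, and complementary occurrences are joined by an edge. This is the device of the textbook reduction to Independent Set, which goes back to Karp~\cite{Karp}. One further vertex, common to all clauses, stands for the value ``false'', as in the usual reduction from 3-SAT to NAE-4-SAT~\cite{MM}.

The observation behind the proof is that these two classical devices cost nothing in the relaxation. An edge is a clique $K_2$, and like a $K_6$ it contributes most when its vectors sum to zero. Giving opposite vectors to complementary literals achieves this, and still allows the three literals of a clause and the common vertex to be orthonormal. The cliques are now edge-disjoint however the clauses overlap, and the graph is connected from the start. Thus Schaefer's theorem, the passage to linear formulas and the gluing step all disappear. The proof cites only two textbook facts: 3-SAT is NP-complete, and positive semidefiniteness can be tested in polynomial time.

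Section~\ref{sec:np} proves membership in NP, and Section~\ref{sec:hard} completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:more} records some by-products that the theorem does not need, and Section~\ref{sec:end} concludes.

\section{Optimality Certificates}\label{sec:np}
Membership in NP is due to Delorme and Poljak~\cite{DP2}. We use the signed-Laplacian form of the certificate~\cite{HLW,B}. To avoid semidefinite duality, we verify it by perturbing a cut in the plane, in the manner of the rank-two relaxation of~\cite{BMZ}.

\begin{lemma}\label{lem:cert}
A sign vector $z$ satisfies $f(z)=\SDP(G)$ if and only if the quadratic form
\[
Q_z(t)=-\sum_{ab\in E}w_{ab}z_az_b(t_a-t_b)^2,\qquad t\in\mathbb R^V,
\]
is positive semidefinite.
\end{lemma}
\begin{proof}
Write an arbitrary family of unit vectors as $v_a=z_au_a$. The $u_a$ are unit vectors, so $\langle u_a,u_b\rangle=1-\frac12\|u_a-u_b\|^2$, and hence
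\begin{equation}\label{eq:diff}
4\bigl(f(z)-f(v)\bigr)=-\sum_{ab\in E}w_{ab}z_az_b\|u_a-u_b\|^2.
\end{equation}
The right side is a sum of values of $Q_z$, one per coordinate. If $Q_z$ is positive semidefinite, it follows that $f(z)\ge f(v)$ for all $v$. Conversely, suppose that \eqref{eq:diff} is always nonnegative. Given $t$, take $u_a=(\cos\varepsilon t_a,\sin\varepsilon t_a)$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. This gives $Q_z(t)\ge0$.
\end{proof}

So $G$ is exact if and only if $Q_z$ is positive semidefinite for some sign vector $z$. Gaussian elimination decides in polynomial time whether a rational symmetric matrix is positive semidefinite~\cite{GLS}. Hence $z$ is a certificate, and recognizing exactness is in NP, with or without weights.

\section{NP-Hardness for Connected Simple Unweighted Graphs}\label{sec:hard}

\subsection{The Base Problem}
We reduce from 3-SAT: given clauses $C_1,\dots,C_m$, each a set of three literals over the variables $x_1,\dots,x_n$, decide whether some assignment makes a literal true in every clause. This problem is NP-complete~\cite[Theorem~3.1]{GJ}. A clause containing both $x_i$ and $\bar x_i$ is always true and can be deleted. We may therefore assume that each clause of the input formula $\Phi$ involves three different variables.

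\subsection{The Rooted Construction}
The graph $G_\Phi$ has a \emph{root} $r$ and five more vertices for each clause $C_j$: three \emph{literal vertices} $(j,\ell)$ with $\ell\in C_j$, and two \emph{auxiliary vertices} $d_j,d_j'$. The following sets are its \emph{blocks}:
\begin{itemize}
\item for each $j$, the \emph{clause block} $B_j=\{r,d_j,d_j'\}\cup\{(j,\ell):\ell\in C_j\}$;
\item whenever $x_i\in C_j$ and $\bar x_i\in C_k$, the \emph{conflict pair} $\{(j,x_i),(k,\bar x_i)\}$.
\end{itemize}
Two distinct vertices are adjacent when some block contains both; see Figure~\ref{fig:graph}. Let $p$ be the number of conflict pairs.

This simple unweighted graph can be built in polynomial time. It is connected because $r$ is adjacent to every other vertex. Each edge lies in exactly one block, since two clause blocks meet only in $r$, and a conflict pair has $j\ne k$.

\begin{figure}[htbp]
\centering
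\begin{tikzpicture}[every node/.style={draw,circle,minimum size=8mm,inner sep=0pt,font=\small}]
\node[fill=black!15] (r) at (0,0) {$r$};
\node (a1) at (-1,1.4) {$x_1$};
\node (a2) at (-2.8,1.4) {$x_2$};
\node (a3) at (-3.8,0) {$x_3$};
\node (a4) at (-2.8,-1.4) {$d_1$};
\node (a5) at (-1,-1.4) {$d_1'$};
\node (b1) at (1,1.4) {$\bar x_1$};
\node (b2) at (2.8,1.4) {$\bar x_2$};
\node (b3) at (3.8,0) {$x_3$};
\node (b4) at (2.8,-1.4) {$d_2$};
\node (b5) at (1,-1.4) {$d_2'$};
\foreach \s in {a,b}{
  \foreach \i in {1,...,5}{\draw (r)--(\s\i);}
  \foreach \i/\j in {1/2,1/3,1/4,1/5,2/3,2/4,2/5,3/4,3/5,4/5}{\draw (\s\i)--(\s\j);}
}
\draw[very thick,dashed] (a1)--(b1);
\draw[very thick,dashed] (a2) to[bend left=30] (b2);
\end{tikzpicture}
\caption{\small The graph for $(x_1\vee x_2\vee x_3)\wedge(\bar x_1\vee\bar x_2\vee x_3)$. Literal vertices are labeled by their literals, and the two conflict pairs are dashed.}
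\label{fig:graph}
\end{figure}

\subsection{The SDP Value}
For unit vectors on a block $B$, expanding the square shows that
\[
\frac12\sum_{\{a,b\}\subseteq B}\bigl(1-\langle v_a,v_b\rangle\bigr)=\frac{|B|^2}{4}-\frac14\Bigl\|\sum_{a\in B}v_a\Bigr\|^2.
\]
The blocks partition the edges, so summing over them gives
\begin{equation}\label{eq:sos}
f(v)=9m+p-\frac14\sum_{B}\Bigl\|\sum_{a\in B}v_a\Bigr\|^2.
\end{equation}
Say that $v$ \emph{balances} $B$ if $\sum_{a\in B}v_a=0$. By \eqref{eq:sos}, $f(v)\le 9m+p$, with equality if and only if $v$ balances every block.

\begin{lemma}\label{lem:vectors}
Some family of unit vectors balances every block. Hence $\SDP(G_\Phi)=9m+p$.
\end{lemma}
\begin{proof}
Let $e_0,\dots,e_n$ be orthonormal. Assign $e_0$ to the root, $e_i$ to each vertex $(j,x_i)$, and $-e_i$ to each vertex $(j,\bar x_i)$. This balances the conflict pairs. The four vectors assigned so far in $B_j$ are orthonormal, so their sum $s_j$ has length $2$. Assigning the unit vector $-s_j/2$ to both $d_j$ and $d_j'$ balances $B_j$.
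\end{proof}

\subsection{Exactness and Satisfiability}
\begin{lemma}\label{lem:signs}
Some sign vector balances every block if and only if $\Phi$ is satisfiable.
\end{lemma}
\begin{proof}
Take a satisfying assignment. Make the root negative, and make a literal vertex positive exactly when its literal is true. This balances the conflict pairs. If $C_j$ has $h\in\{1,2,3\}$ true literals, make exactly $3-h$ of its two auxiliary vertices positive. Then $B_j$ has three vertices of each sign.

Conversely, let $z$ balance every block. Replacing $z$ by $-z$ if necessary, assume that the root is negative. Each $B_j$ has three positive vertices, at most two of them auxiliary, so it contains a positive literal vertex. Since the conflict pairs are balanced, no two positive literal vertices carry complementary literals. Some assignment therefore makes all of their literals true, and it satisfies $\Phi$.
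\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:sos} and Lemma~\ref{lem:vectors}, $G_\Phi$ is exact if and only if some sign vector balances every block. By Lemma~\ref{lem:signs}, this happens if and only if $\Phi$ is satisfiable. Recognition is therefore NP-hard for connected simple unweighted graphs, and it is in NP by Section~\ref{sec:np}. All weights in the reduction equal $1$, so the weighted problem is strongly NP-complete.
\end{proof}

\section{Further Consequences of the Construction}\label{sec:more}
The reduction in~\cite{B} comes with a formula for the additive gap and an explicit optimal primal--dual pair. Both features survive the simplification.

\subsection{The Integrality Gap}
\begin{proposition}\label{prop:gap}
The gap $g=\SDP(G_\Phi)-\MC(G_\Phi)$ is the least number of clauses of $\Phi$ falsified by an assignment.
\end{proposition}
\begin{proof}
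Given an assignment falsifying $k$ clauses, choose signs as in Lemma~\ref{lem:signs}, making both auxiliary vertices of each false clause positive. Those $k$ clause blocks have sum $-2$ and all other blocks are balanced, so $g\le k$ by \eqref{eq:sos}.

Now let $z$ be a maximum cut. Blocks have even size, so each unbalanced block costs at least $1$ in \eqref{eq:sos}, and there are at most $g$ of them. For each one, delete a clause that has a literal vertex in it. If $\Phi'$ is the remaining formula, then $z$ balances every block of $G_{\Phi'}$. By Lemma~\ref{lem:signs} some assignment satisfies $\Phi'$, and it falsifies at most $g$ clauses of $\Phi$.
\end{proof}

Because the formula no longer passes through Kun's transformation, we also get a constant relative gap, which the reduction of~\cite{B} does not provide (see Remark~2 there).

\begin{corollary}\label{cor:gap}
For some $\varepsilon>0$, it is NP-hard to distinguish exact graphs from graphs with $\MC(G)\le(1-\varepsilon)\SDP(G)$, even among connected simple unweighted graphs.
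\end{corollary}
\begin{proof}
Consider formulas with three different variables in each clause and each variable in exactly five clauses. For some $\delta>0$, it is NP-hard to distinguish the satisfiable ones from those in which every assignment falsifies at least $\delta m$ clauses~\cite[Proposition~2.1.2]{F}. Here $n=3m/5$, and each variable yields at most $2\cdot3$ conflict pairs. Thus $\SDP(G_\Phi)\le9m+6n\le13m$, and Proposition~\ref{prop:gap} gives the claim with $\varepsilon=\delta/13$.
\end{proof}

\subsection{A Supplied Primal--Dual Pair}
Let $L$ be the Laplacian of $G$. The dual of the relaxation minimizes $\frac14\sum_a y_a$ subject to $\Diag(y)-L\succeq0$.

\begin{corollary}
Theorem~\ref{thm:main} remains true if a rational optimal primal--dual pair is part of the input.
\end{corollary}
\begin{proof}
We argue as in~\cite[Corollary~2]{B}. The Gram matrix from Lemma~\ref{lem:vectors} has entries in $\frac14\mathbb Z$ and value $9m+p$. Put $y_a=\sum_{B\ni a}|B|$, and let $\mathbf1_B$ be the indicator vector of $B$. The clique on $B$ has Laplacian $|B|\Diag(\mathbf1_B)-\mathbf1_B\mathbf1_B^\top$, so
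\[
\Diag(y)-L=\sum_B\mathbf1_B\mathbf1_B^\top\succeq0,\qquad \frac14\sum_a y_a=\frac14\sum_B|B|^2=9m+p.
\]
The reduction can therefore output an optimal pair along with $G_\Phi$. The problem stays in NP, since feasibility of a supplied pair and equality of its two values can be checked in polynomial time.
\end{proof}

\section{Summary and Conclusion}\label{sec:end}
Once the clause cliques are linked by conflict edges and a common root, the hardness of recognizing exactness follows from 3-SAT and the identity~\eqref{eq:sos}. Vectors can always balance all the blocks, while signs can do so only for a satisfiable formula. We have not tried to optimize the constant in Corollary~\ref{cor:gap}, and it would be interesting to know how large it can be.

\end{document}
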